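# The square-root iteration bound with logarithmically many factorizations: an SSLE-type algorithm for convex linear–quadratic minimax and monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on sequential systems of linear equations (SSLE) save work by solving several systems with one coefficient matrix. We study how far this saving can be taken. We consider monotone linear complementarity problems with $N$ complementary pairs, which include linear programs and convex linear–quadratic minimax problems. We assume exact arithmetic and a well-centered strictly feasible starting point. Our algorithm reduces the gap by a factor $\varepsilon$ in $O(\sqrt N\log(1/\varepsilon))$ iterations, as short-step interior point methods do, but it computes only $O(\log(1/\varepsilon))$ factorizations. On average, an iteration costs $O(1)$ solves with the stored factors and a linear amount of other arithmetic. With $K$ factorizations, $O(K\sqrt N\,\varepsilon^{-1/(2K)})$ solves suffice. We also prove a lower bound for deterministic methods that access the matrix only through solves and products. On the class of monotone linear complementarity problems, the optimal number of these operations for each fixed $K$ is $\Theta(\min\{N,\sqrt N\,\varepsilon^{-1/(2K)}\})$.

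*Mathematics subject classification:* 90C33, 90C47, 90C51, 65K05.

*Key words:* Minimax problems, Linear complementarity, SSLE-type algorithm, Partial updating, Reuse of factorizations, Complexity.

## 1. Introduction

Consider the inequality constrained minimax problem

$$
\begin{array}{ll}
\min & \frac12x^THx+\max\{a_i^Tx+b_i,\ i\in I\}\\
\text{s.t.} & a_i^Tx+b_i\le 0,\quad i\in J,
\end{array}\tag{1.1}
$$

where $H$ is symmetric positive semidefinite and $N=|I|+|J|$. It contains linear programming, convex quadratic programming and Chebyshev approximation. It is also the direction-finding subproblem of sequential quadratic programming for nonlinear minimax problems.

SSLE (or QP-free) methods replace such subproblems by systems of linear equations (SLEs). The approach was developed by Panier, Tits and Herskovits [1] and by Yang, Li and Qi [2], among others. For nonlinear minimax problems, Jian, Ma and Zhang [3] use two SLEs per iteration. The two share a coefficient matrix whose lower right block is diagonal. Sharing matters because a factorization usually costs much more than a solve with existing factors. This suggests a question about the whole run: how many different coefficient matrices must be factorized to solve (1.1), and how many additional SLEs does it cost to use few of them?

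Two answers are classical. Short-step interior point methods [4, 5] halve the duality gap with $O(\sqrt N)$ SLEs, each with a new matrix. Karmarkar's partial updating [5–7] keeps the old matrix and changes $O(\sqrt N)$ diagonal entries per iteration on average. That amounts to $O(N)$ rank-one updates per halving, and hence to $O(N)$ solves if one stored factorization is used.

Later work has gone in several directions. The updates can be batched by fast matrix multiplication [8]. They can also be handled by data structures for small treewidth or small separators [9, 10]. Lee and Sidford [11] replace $N$ by the rank in the iteration bound for linear programming, up to logarithmic factors, with a matrix that changes at every iteration. Multiple correctors [12] and quasi-Newton steps [13] reuse factors, without a bound of the kind proved here. Splitting methods such as [14] factorize once, but their bounds depend on the conditioning of the data.

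Two recent papers are closest to ours. Xiong and Freund [15] show that rescaling at a point of the central path gives a first-order method an iteration bound governed by the barrier parameter. The paper [16] recenters a linear program with a single explicit matrix inverse, followed by coordinate mirror descent on a fixed-point equation, and obtains matrix multiplication time. Thus the idea of one matrix per long step is not new. To our knowledge, it was not known that this is compatible with $O(\sqrt N)$ solves.

We propose an algorithm that achieves both. It applies to monotone linear complementarity problems with a well-centered feasible starting point (Assumption 2.1), and it has the following properties.

- Each iteration solves two SLEs with the same matrix, and all iterates are strictly feasible.
- The bound on the gap is halved in $O(\sqrt N)$ iterations. During these iterations only $O(\sqrt N)$ changes of diagonal entries are made in total, against $O(N)$ in partial updating.
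- Each halving therefore costs one factorization and $O(\sqrt N)$ solves with its factors. The remaining work per solve is linear in the dimension. No assumption is made on sparsity or conditioning, and no randomization is used.
- With $K$ factorizations, $O(K\sqrt N\varepsilon^{-1/(2K)})$ solves reduce the gap by a factor $\varepsilon$. For fixed $K$ this order is optimal, until it reaches $N$, among deterministic black-box methods for monotone linear complementarity problems.

Section 2 presents the algorithm and Section 3 proves the upper bounds. Section 4 is devoted to the lower bound, and Section 5 lists open questions.

## 2. Description of Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, and $|\cdot|$ acts componentwise on vectors. For a positive vector $d$ we write $D=\mathrm{diag}(d)$. Arithmetic, including square roots, is exact.

Given a square matrix $M$ of order $p+N$ and $q\in\mathbb R^{p+N}$, define

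$$
\mathcal A:=\left\{z=(y,\lambda,s)\in\mathbb R^p\times\mathbb R^N\times\mathbb R^N:\ M\binom{y}{\lambda}+q=\binom{0}{s}\right\},\qquad \Gamma(z):=\lambda^Ts. \tag{2.1}
$$

The linear complementarity problem asks for $z\in\mathcal A$ with $\lambda,s\ge0$ and gap $\Gamma(z)=0$. For $\mu>0$ we use the wide neighborhood

$$
\mathcal N(\mu):=\{z\in\mathcal A:\ \lambda,s>0,\ \ \lambda_is_i\ge\mu\ \text{ for all } i,\ \ \Gamma(z)\le4N\mu\}.
$$

**Assumption 2.1.** (i) The matrix $M+M^T$ is positive semidefinite, and the first $p$ columns of $M$ are linearly independent. (ii) A number $\mu>0$ and a point $z^0\in\mathcal N(\mu)$ are given.

**Remark 2.1.** Let $A$ have columns $a_i$, and let $e_I$ be the indicator vector of $I$. The stationarity conditions of (1.1) have the form (2.1) with $y=(x,t)$ and

$$
M=\begin{pmatrix}H&0&A\\0&0&-e_I^T\\-A^T&e_I&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\\-b\end{pmatrix}.
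$$

If $z\in\mathcal A$ and $\lambda,s\ge0$, then $x$ is feasible for (1.1). By weak duality its objective error is at most $\Gamma(z)$.

Part (ii) is the usual starting hypothesis of path-following methods. If $H$ is positive definite and $J=\emptyset$, it holds with $\lambda=e/N$, $x=-H^{-1}A\lambda$ and $t$ large. For a general linear program it is supplied by self-dual embedding [17].

For $d>0$ and $r\in\mathbb R^N$, our SLEs have the form

$$
V(d)\binom{y}{\lambda}=\binom{0}{2Dr}-q,\qquad V(d):=M+\begin{pmatrix}0&0\\0&D^2\end{pmatrix}. \tag{2.2}
$$

Only the diagonal block in the lower right corner varies. From a solution of (2.2) we form

$$
s:=2Dr-D^2\lambda,\qquad z(d,r):=(y,\lambda,s),\qquad \xi(d,r):=r-D\lambda .
$$

**Lemma 2.1.** *Suppose that Assumption 2.1(i) holds and $d>0$. Then*

(i) *$V(d)$ is nonsingular, $z(d,r)\in\mathcal A$, and $\xi=\xi(d,r)$ satisfies*

$$
s=D(r+\xi),\qquad \lambda=D^{-1}(r-\xi),\qquad \Gamma(z(d,r))=\|r\|^2-\|\xi\|^2; \tag{2.3}
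$$

(ii) *$\|\xi(d,r)-\xi(d,r')\|\le\|r-r'\|$ for all $r,r'$;*

(iii) *$\Gamma$ is convex on $\mathcal A$.*

*Proof.* If $V(d)w=0$ with $w=(y,\lambda)$, then $w^TMw+\|D\lambda\|^2=0$. Hence $\lambda=0$, and the independence of the first $p$ columns gives $y=0$. The rest of (i) follows by substitution.

Any two points of $\mathcal A$ satisfy $(\lambda-\lambda')^T(s-s')\ge0$. For two solutions of (2.2) with the same $d$, this quantity equals $\|r-r'\|^2-\|\xi-\xi'\|^2$, which proves (ii). It is also the leading coefficient of the quadratic $\Gamma$ on the line through the two points, which proves (iii). $\square$

We explain the idea before stating the method. Fix $d$ and $\nu>0$, and put $r_i=\sqrt{\zeta_i^2+\nu}$. By (2.3), a fixed point of $\zeta\mapsto\xi(d,r)$ gives the point of the central path with $\lambda_is_i=\nu$. The averaged fixed-point iteration is the splitting method of Lions and Mercier [18], applied to a barrier problem as in [14].

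The points $z(d,r)$ need not be nonnegative, so we take their running average as the iterate. In that average the errors telescope. The starting point is given a large weight, and it provides reserves $u,v>0$ that absorb these errors.

A reserve can run out only if a component of $\zeta$ travels far. We therefore clip $\zeta$ to a box, and we change $d_i$ only after a substantial amount has been clipped from component $i$. Clipping lowers a potential function, which limits the number of changes. A fraction of the clipped amount is fed back through a second SLE to restore the reserves.

**Algorithm 2.1** (one stage).

*Parameter:* $R\ge2$. *Data:* $\mu>0$ and $z^0\in\mathcal N(\mu)$.

**Step 0 (Initialization).** Set

$$
\nu:=2\mu/R,\qquad h:=4\sqrt{N\mu/R},\qquad T_0:=36h/\sqrt\mu=144\sqrt{N/R}.
$$

Set $u^0:=T_0s^0$, $v^0:=T_0\lambda^0$, $d_i^0:=\sqrt{s_i^0/\lambda_i^0}$, $\zeta^0:=0$, $\sigma^0:=0$ and $k:=0$.

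**Step 1 (First SLE and step size).** If $T_k\ge2RT_0$, stop and return $z^k$. Otherwise put $r_i^k:=\sqrt{(\zeta_i^k)^2+\nu}$ and compute

$$
\xi^{k0}:=\xi(d^k,r^k),\qquad \theta_k:=\frac{h}{2\max\{h,\ \|\xi^{k0}-\zeta^k\|\}}.
$$

**Step 2 (Second SLE).** Put $g^k:=\sigma^k/8$ and compute

$$
z^{k1}:=z(d^k,r^k+g^k/\theta_k),\qquad \xi^{k1}:=\xi(d^k,r^k+g^k/\theta_k),\qquad \Delta^k:=\theta_k(\xi^{k1}-\zeta^k).
$$

**Step 3 (Averaging and clipping).** Set

$$
T_{k+1}:=T_k+\theta_k,\qquad z^{k+1}:=(T_kz^k+\theta_kz^{k1})/T_{k+1},
$$

$$
u^{k+1}:=u^k+D_k(g^k+\Delta^k),\qquad v^{k+1}:=v^k+D_k^{-1}(g^k-\Delta^k).
$$

Let $\bar\zeta^k$ be the projection of $\zeta^k+\Delta^k$ onto $[-h,h]^N$, and set $\sigma^{k+1}:=|\zeta^k+\Delta^k-\bar\zeta^k|$.

**Step 4 (Updating the matrix).** For each $i$ satisfying

$$
|u_i^{k+1}/d_i^k-d_i^kv_i^{k+1}|\ge6h, \tag{2.4}
$$

set $d_i^{k+1}:=\sqrt{u_i^{k+1}/v_i^{k+1}}$ and $\zeta_i^{k+1}:=0$. For all other $i$, set $d_i^{k+1}:=d_i^k$ and $\zeta_i^{k+1}:=\bar\zeta_i^k$. Increase $k$ by one and return to Step 1.

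We call iteration $k$ *full* if $\theta_k=\frac12$ and *short* if $\theta_k<\frac12$. Each occurrence of (2.4) is an *update* of the index $i$.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds. At every iteration, $\|g^k\|\le h/8$ and $\|\Delta^k\|\le h$. At a short iteration, $\|\Delta^k\|\ge3h/8$.*

*Proof.* Lemma 2.1(ii) gives

$$
\|\Delta^k-\theta_k(\xi^{k0}-\zeta^k)\|\le\|g^k\|.
$$

Moreover $\theta_k\|\xi^{k0}-\zeta^k\|\le h/2$, with equality at a short iteration. Both claims on $\Delta^k$ therefore follow from $\|g^k\|\le h/8$. Since $\zeta^k\in[-h,h]^N$, we have $\|\sigma^{k+1}\|\le\|\Delta^k\|\le h$, and so $\|g^{k+1}\|\le h/8$. As $g^0=0$, induction completes the proof. $\square$

The next lemma shows that the reserves stay positive, so Step 4 can always be carried out.

**Lemma 2.3.** *Suppose that Assumption 2.1 holds. Then $u^k>0$ and $v^k>0$ for all $k$. If $U_k$ is the number of updates in iterations $0,\dots,k-1$, then*

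$$
2hU_k\le\sum_{t=1}^k\|\sigma^t\|_1. \tag{2.5}
$$

*Proof.* Fix $i$ and omit it from the notation. Let $j=0$, or let $j-1$ be an iteration at which $i$ was updated. We show by induction over such $j$ that

$$
\zeta^j=0,\qquad u^j/d^j=d^jv^j=:\rho\ge36h. \tag{2.6}
$$

For $j=0$ this holds because $\rho=T_0\sqrt{\lambda^0s^0}\ge T_0\sqrt\mu$.

Let $k\ge j$, and suppose that $i$ is not updated in iterations $j,\dots,k-1$. Put $\pi:=\sum_{t=j}^k\Delta^t$ and $\beta:=\sum_{t=j}^kg^t\ge0$. Step 3 gives

$$
u^{k+1}/d^j=\rho+\beta+\pi,\qquad d^jv^{k+1}=\rho+\beta-\pi. \tag{2.7}
$$

Thus the test (2.4) reads $|\pi|\ge3h$. Either $k=j$ or the test failed at iteration $k-1$, so $|\pi-\Delta^k|<3h$. By Lemma 2.2, $|\pi|\le4h$. Hence both numbers in (2.7) are positive.

Now suppose that $i$ is updated at iteration $k$, so that $3h\le|\pi|\le4h$. The sum $\pi-\Delta^k$ differs from $\zeta^k$ only by the amounts clipped in iterations $j,\dots,k-1$. Therefore

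$$
|\pi|-h\le|\pi-\Delta^k|\le h+\sum_{t=j+1}^k\sigma^t\le h+8\beta .
$$

Together with (2.7) and $\rho\ge36h$, this yields

$$
u^{k+1}v^{k+1}\ge\rho^2+72h\beta-\pi^2\ge\rho^2+9h(|\pi|-2h)-\pi^2=\rho^2+(|\pi|-3h)(6h-|\pi|)\ge\rho^2 .
$$

By the choice of $d^{k+1}$, relation (2.6) holds with $k+1$ in place of $j$.

Finally, $\sum_{t=j+1}^{k+1}\sigma^t\ge|\pi-\bar\zeta^k|\ge2h$. The ranges of summation belonging to different updates of $i$ are disjoint. Summing over all updates of all indices gives (2.5). $\square$

## 3. Convergence Analysis

We first show that the iterates are strictly feasible and bound their products from below.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds. For every $k$ we have $z^k\in\mathcal A$, $\lambda^k>0$, $s^k>0$, and*

$$
\lambda_i^ks_i^k\ge\nu\,(1-T_0/T_k)^2,\qquad i=1,\dots,N.
$$

*Proof.* The point $z^k$ is a convex combination of points of $\mathcal A$. By (2.3) and Step 2,

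$$
\theta_ts^{t1}=D_t\big(\theta_t(r^t+\zeta^t)+g^t+\Delta^t\big),\qquad
\theta_t\lambda^{t1}=D_t^{-1}\big(\theta_t(r^t-\zeta^t)+g^t-\Delta^t\big).
$$

Summation over $t<k$ gives

$$
T_ks^k=u^k+\sum_{t<k}\theta_tD_t(r^t+\zeta^t),\qquad
T_k\lambda^k=v^k+\sum_{t<k}\theta_tD_t^{-1}(r^t-\zeta^t).
$$

All terms are positive, by Lemma 2.3 and $r^t>|\zeta^t|$. Since $(r_i^t+\zeta_i^t)(r_i^t-\zeta_i^t)=\nu$, the Cauchy–Schwarz inequality gives $T_k^2\lambda_i^ks_i^k\ge\nu(\sum_{t<k}\theta_t)^2=\nu(T_k-T_0)^2$. $\square$

One inequality controls the gap, the updates and the short iterations together.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds, and let $S_k$ be the number of short iterations among $0,\dots,k-1$. Then*

$$
T_k\Gamma(z^k)+2h^2U_k+\frac{h^2}{10}S_k\le T_0\Gamma(z^0)+(T_k-T_0)N\nu. \tag{3.1}
$$

*Proof.* Define

$$
\Psi_k:=T_k\Gamma(z^k)+\|\zeta^k\|^2+h\|\sigma^k\|_1+\|\sigma^k\|^2.
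$$

Consider iteration $k$, and omit the index from $\theta,r,g,\zeta,\Delta$. By (2.3),

$$
\Gamma(z^{k1})=\|r+g/\theta\|^2-\|\zeta+\Delta/\theta\|^2 .
$$

Expanding and using $\|r\|^2=\|\zeta\|^2+N\nu$, we obtain

$$
\theta\Gamma(z^{k1})+\|\zeta+\Delta\|^2=\|\zeta\|^2+\theta N\nu+2r^Tg+\frac{\|g\|^2-(1-\theta)\|\Delta\|^2}{\theta}. \tag{3.2}
$$

Since $\nu=h^2/(8N)$, every $r_i$ is at most $2h$. Hence $2r^Tg\le h\|\sigma^k\|_1$.

At a full iteration the last term of (3.2) is at most $2\|g\|^2\le\|\sigma^k\|^2$. At a short iteration, Lemma 2.2 bounds its numerator by

$$
\frac{h^2}{64}-\frac{9h^2}{128}=-\frac{7h^2}{128}.
$$

As $\theta<\frac12$, the term itself is then at most $-h^2/10$.

On the left of (3.2), the definition of clipping gives

$$
\|\zeta+\Delta\|^2=\|\bar\zeta^k\|^2+2h\|\sigma^{k+1}\|_1+\|\sigma^{k+1}\|^2,
$$

and $\|\bar\zeta^k\|\ge\|\zeta^{k+1}\|$. Also $T_{k+1}\Gamma(z^{k+1})\le T_k\Gamma(z^k)+\theta\Gamma(z^{k1})$ by Lemma 2.1(iii). Combining these estimates,

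$$
\Psi_{k+1}+h\|\sigma^{k+1}\|_1+\frac{h^2}{10}(S_{k+1}-S_k)\le\Psi_k+\theta_kN\nu .
$$

Sum over the iterations, and use (2.5), $\Psi_0=T_0\Gamma(z^0)$ and $\Psi_k\ge T_k\Gamma(z^k)$. $\square$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Algorithm 2.1 stops after at most $1400\sqrt{NR}$ iterations, makes at most $41\sqrt{NR}$ updates in total, and returns a point of $\mathcal N(\mu/R)$.*

*Proof.* We have $RT_0=144\sqrt{NR}\ge1$. Up to and including termination, therefore, $T_k\le2RT_0+\frac12\le\frac52RT_0$. The right side of (3.1) is then at most

$$
4T_0N\mu+5T_0N\mu=81\sqrt{NR}\,h^2 .
$$

By Lemma 3.1, $\Gamma(z^k)\ge0$. Hence $U_k\le41\sqrt{NR}$ and $S_k\le810\sqrt{NR}$. Each full iteration adds $\frac12$ to $T_k$, so there are at most $4RT_0+1=576\sqrt{NR}+1$ of them. This proves termination and both counts.

At termination $T_0/T_k\le1/(2R)\le\frac14$. Inequality (3.1) gives

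$$
\Gamma(z^k)\le\frac{4N\mu}{2R}+N\nu=\frac{4N\mu}{R},
$$

and Lemma 3.1 gives $\lambda_i^ks_i^k\ge\frac9{16}\nu\ge\mu/R$. $\square$

Because there are so few updates, the Schur complement technique [19] lets a whole stage run on one factorization. By a *solve* we mean the application of $V(d^0)^{-1}$ or $V(d^0)^{-T}$ to one vector.

**Lemma 3.3.** *Suppose that Assumption 2.1 holds. Algorithm 2.1 can be carried out with one factorization of $V(d^0)$ and $O(\sqrt{NR})$ solves. It needs $O(p+NR)$ further operations per solve and $O(p+NR)$ further storage.*

*Proof.* Number the updates one at a time. The $j$-th adds a number $c_j\ne0$ to one diagonal entry. Let $V_j$ be the matrix after this update, with $V_0=V(d^0)$. Let the columns of $Z_j$ be the coordinate vectors of the first $j$ updates, with repetitions allowed, and put

$$
C_j:=\mathrm{diag}(1/c_1,\dots,1/c_j)+Z_j^TV_0^{-1}Z_j .
$$

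Each $V_j$ is nonsingular by Lemma 2.1, and $\det V_j=c_1\cdots c_j\det V_0\det C_j$. Hence $C_j$ is nonsingular, and

$$
V_j^{-1}=V_0^{-1}-V_0^{-1}Z_jC_j^{-1}Z_j^TV_0^{-1}.
$$

If $C_j^{-1}$ is stored, an SLE with $V_j$ costs two solves and $O(p+N+j^2)$ operations. The matrix $C_{j+1}$ is $C_j$ bordered by a row and a column, which cost one solve each. Its inverse is obtained from $C_j^{-1}$ in $O(j^2)$ operations. Theorem 3.1 gives $j^2=O(NR)$. $\square$

We now run stages in succession, replacing $\mu$ by $\mu/R$ after each one.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $0<\varepsilon\le\frac12$. A point $z\in\mathcal A$ with $\lambda,s>0$ and $\Gamma(z)\le\varepsilon\Gamma(z^0)$ can be computed deterministically in either of the following ways:*

(i) *with $\lceil\log_2(4/\varepsilon)\rceil$ factorizations, $O(\sqrt N\log(1/\varepsilon))$ iterations and solves, and $O(p+N)$ further operations per solve;*

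(ii) *for any integer $K\ge1$, with $K$ factorizations and $O(K\sqrt N\,\varepsilon^{-1/(2K)})$ solves.*

*The implied constants are absolute.*

*Proof.* After $K$ stages the gap is at most $4N\mu R^{-K}\le4R^{-K}\Gamma(z^0)$. For (i), take $R=2$. For (ii), take $R=\max\{2,(4/\varepsilon)^{1/K}\}$, so that $\sqrt R\le2\varepsilon^{-1/(2K)}$. Then apply Theorem 3.1 and Lemma 3.3. $\square$

The factorization can be of any kind, so the saving carries over to every sparsity pattern.

**Corollary 3.1.** *Consider $\min\{c^T\lambda:A\lambda=b,\ \lambda\ge0\}$, where $A$ has $N$ columns and full row rank, and suppose that Assumption 2.1(ii) holds. Let $\Phi$ bound the cost of forming $AD^{-2}A^T$ and its Cholesky factor. Let $\Omega\ge N$ bound the number of nonzeros in $A$ and in that factor. Then the gap can be reduced by a factor $\varepsilon\le\frac12$ in*

$$
O\big((\Phi+\sqrt N\,\Omega)\log(1/\varepsilon)\big)
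$$

*arithmetic operations.*

*Proof.* Take $M=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}$ and $q=(-b,c)$. Block elimination reduces a solve with $V(d)$ or its transpose to one with $AD^{-2}A^T$, at total cost $O(\Omega)$. Apply Theorem 3.2(i). $\square$

**Remark 3.1.** Refactorizing at each short step costs $O(\sqrt N\,\Phi\log(1/\varepsilon))$. For example, on a three-dimensional grid with $\Theta(N)$ nodes, nested dissection [20] gives $\Phi=O(N^2)$ and $\Omega=O(N^{4/3})$. The cost of a halving then falls from $O(N^{5/2})$ to $O(N^2)$, the cost of one factorization.

For structured classes of this kind, specialized randomized algorithms [9, 10] already give comparable or better bounds. The point of Corollary 3.1 is that it needs no such structure. We claim no improvement of the arithmetic bounds for dense matrices.

## 4. A Lower Bound

We show that the dependence on $N$ and $\varepsilon$ in Theorem 3.2(ii) cannot be improved. Take $p=0$ and $q=e-Me$, so that $\lambda=s=e$ is feasible, perfectly centered, and has gap $N$.

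A *$K$-matrix method* is a deterministic procedure that learns about $M$ only as follows.

- It may *declare* positive diagonal matrices $\Lambda_1,\dots,\Lambda_K$, which stand for factorizations of $M+\Lambda_j$. The first is declared at the start. The others may be chosen adaptively at any time.
- It may *request* $(M+\Lambda_j)^{-1}b$, $(M+\Lambda_j)^{-T}b$, $Mb$ or $M^Tb$, for any vector $b$ and any $\Lambda_j$ declared so far.

All other computation is free. The method *succeeds* if it outputs $\lambda\ge0$ with $s=M\lambda+q\ge0$ and $\lambda^Ts\le\varepsilon N$. The algorithm of Theorem 3.2(ii) is such a method, with one extra product to obtain $q$.

We need a standard column selection estimate.

**Lemma 4.1.** *Let $P\ne0$ be an orthogonal projector on $\mathbb R^{n}$ of rank at most $\tau$, where $24\tau\le n$. There is a set $S$ of $12\tau$ indices such that $\|Pw\|^2\le(52\tau/n)\|w\|^2$ for all $w$ supported on $S$.*

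*Proof.* We use the upper barrier lemma of Batson, Spielman and Srivastava [21, Lemma 3.3]. For symmetric $B\prec aI$, put $\phi_a(B)=\mathrm{tr}(aI-B)^{-1}$, and let $a'>a$. The lemma states that if

$$
\frac{w^T(a'I-B)^{-2}w}{\phi_a(B)-\phi_{a'}(B)}+w^T(a'I-B)^{-1}w\le1, \tag{4.1}
$$

then $B+ww^T\prec a'I$ and $\phi_{a'}(B+ww^T)\le\phi_a(B)$.

Work in the range of $P$, where the columns $P_i$ of $P$ satisfy $\sum_iP_iP_i^T=I$. Start with $B=0$ and $a=4\tau/n$, so that $\phi_a(B)\le n/4$. At each step take $a'=a+4/n$. The left side of (4.1), summed over $w=P_1,\dots,P_n$, is at most $1/(a'-a)+\phi_a(B)\le n/2$. While at least $n/2$ columns are unused, one of them therefore satisfies (4.1), and we add its outer product to $B$. After $12\tau$ steps, $\sum_{i\in S}P_iP_i^T\prec(52\tau/n)I$, which proves the claim. $\square$

**Theorem 4.1.** *Let $0<\varepsilon<\frac12$ and $n:=\lfloor N/(2K(K+2))\rfloor$. Suppose that a $K$-matrix method succeeds with at most $\tau-1$ requests whenever $M+M^T$ is positive semidefinite. Then*

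$$
\tau\ge\min\left\{\frac n{24},\ \frac{\sqrt n}{50}\sqrt{(2\varepsilon)^{-1/K}-1}\right\}.
$$

*Proof.* Assume $24\tau\le n$. We build $M$ while answering the requests, in the manner of a resisting oracle [22]. The output $\lambda$ is treated as one more request, for $M\lambda$.

Reserve a block $B_0$ of $\lceil N/2\rceil$ coordinates. From the others form $K$ disjoint *pools*, each consisting of $n$ groups of $K+2$ coordinates. Pool $j$ is opened when $\Lambda_j$ is declared.

**Step A. Pools and invariants.** Put $G_0:=I$ and $G_a:=(I+\Lambda_a)^{-1}$. When pool $j$ is opened, choose numbers $\gamma_i$ on each of its groups such that

$$
\sum_i|\gamma_i|=1,\qquad \sum_i\gamma_i(G_a)_{ii}=0,\quad a=0,\dots,j.
$$

This is possible because there are at most $K+1$ homogeneous equations in $K+2$ unknowns.

Let $E_j,F_j\in\mathbb R^{N\times n}$ have one column for each group. On that group the entries are $\mathrm{sign}(\gamma_i)\sqrt{|\gamma_i|}$ and $\sqrt{|\gamma_i|}$, respectively, and elsewhere they are zero. Both matrices have orthonormal columns, and

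$$
F_j^TG_aE_j=0\quad(a\le j),\qquad |E_jw|=F_j|w|\quad(w\in\mathbb R^n). \tag{4.2}
$$

Let $\mathcal E$ be the sum of the ranges of the $E_j$. Let $\mathcal F$ be the span of the indicator $e_{B_0}$ and the ranges of the $F_j$. Then $\mathcal E\perp\mathcal F$.

We maintain a list of pairs $(\varphi,\psi)$ with $\|\varphi\|=\|\psi\|>0$, and answer requests using

$$
M=I-2Q,\qquad Q=\sum\frac{\varphi\psi^T}{\|\psi\|^2}.
$$

After a request for $(M+\Lambda_a)^{-1}b$ we record the answer as a *right vector*. After a request for $Mb$ we record $b$ as a right vector. Transposed requests give *left vectors* in the same way. Every new pair will have $\psi$ orthogonal to all right vectors and $\varphi$ orthogonal to all left vectors. Earlier answers therefore remain correct.

We also maintain a unit vector $f$, a vector $\omega\in\mathcal E$ and a number $\alpha>0$ with three properties.

(P1) The vectors $\varphi$ lie in $\mathcal E$ and are mutually orthogonal. The vectors $\psi$ and $f$ lie in $\mathcal F$ and are mutually orthogonal.

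(P2) The vector $f$ is orthogonal to all right vectors.

(P3) $Q(|\omega|-e)=\omega$ and $f^T(|\omega|-e)=\alpha$.

Initially the list is empty, $\omega=0$, $f=-e_{B_0}/\sqrt{|B_0|}$ and $\alpha=\sqrt{|B_0|}$. By (P1) and Bessel's inequality, every $x\in\mathbb R^N$ satisfies

$$
x^TMx\ge\|x\|^2-\sum\frac{(\varphi^Tx)^2+(\psi^Tx)^2}{\|\psi\|^2}\ge(f^Tx)^2. \tag{4.3}
$$

So $M$ is an admissible instance at all times.

**Step B. A declaration.** Write $E,F$ for the matrices of the new pool. Let $P$ project onto the span of $F^Te$ and of the vectors $F^Tx$, where $x$ runs over the right vectors. Its rank is at most $\tau$. Choose $S$ by Lemma 4.1.

Consider the polytope of vectors $c\in[-1,1]^n$ that are supported on $S$ and for which $Ec$ is orthogonal to all left vectors. Let $c$ be a vertex. Then $S_1:=\{i:|c_i|=1\}$ has at least $11\tau$ elements. Put $C:=\mathrm{diag}(c)$ and

$$
\kappa:=\big(1+4\|P|c|\|^2\big)^{1/2}\le\big(1+2496\,\tau^2/n\big)^{1/2},\qquad \psi:=\kappa f+2F(I-P)|c|. \tag{4.4}
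$$

By (P2) and the choice of $P$, the vector $\psi$ is orthogonal to all right vectors.

Choose a unit vector $w_0$ supported on $S_1$ such that

- $Ew_0$ is orthogonal to $Ec$ and to all left vectors;
- $FCw_0$ is orthogonal to $\psi$, to $e$ and to all right vectors.

These are at most $\tau+3$ linear conditions, so $w_0$ exists. Add the pair $(\varphi,\psi)$ with $\varphi:=E(2c+w_0)$, and set

$$
\alpha':=\alpha/\kappa,\qquad \omega':=\omega+\alpha'\varphi,\qquad f':=FCw_0.
$$

The old vectors $\varphi,\psi,f,\omega$ vanish on the new pool. Hence

$$
\|\psi\|^2=\kappa^2+4\|(I-P)|c|\|^2=1+4\|c\|^2=\|\varphi\|^2,
$$

and (P1) and (P2) persist. By (4.2), $|\omega'|=|\omega|+\alpha'F(2|c|+Cw_0)$. Since $|c|^TCw_0=c^Tw_0=0$, we obtain

$$
\psi^T(|\omega'|-e)=\kappa\alpha+4\alpha'\|(I-P)|c|\|^2=\alpha'\|\psi\|^2,\qquad f'^T(|\omega'|-e)=\alpha'.
$$

Thus (P3) holds for the new data.

**Step C. A request.** A transposed request is answered with the current $M$. Before answering any other request, we add one pair in the most recently opened pool.

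On that pool, $\omega$ equals $\alpha E(2c+\bar w)$, where $\bar w=w_0+\dots+w_t$. We maintain that these at most $\tau$ vectors are orthonormal and supported on $S_1$, and that $\|\bar w\|_\infty\le2$. The vectors $FCw_0,\dots,FCw_{t-1}$ are among the $\psi$, and $f=FCw_t$.

Put $b':=G_ab$ if the request is $(M+\Lambda_a)^{-1}b$, and $b':=b$ if it is $Mb$. Since $\|\bar w\|^2\le\tau$, at least $10\tau$ indices of $S_1$ satisfy $|\bar w_i|\le1$. Choose a unit vector $w$ supported on these indices such that

- $Ew$ is orthogonal to all $\varphi$ and to all left vectors;
- $FCw$ is orthogonal to all $\psi$, to all right vectors, and to $f$, $e$, $|\omega|$ and $b'$.

At most $\tau$ of the $\varphi$ and $\tau$ of the $\psi$ meet this pool. There are thus at most $3\tau+4$ nontrivial conditions, and $w$ exists. It is orthogonal to $w_0,\dots,w_t$, and $\|\bar w+w\|_\infty\le2$.

Add the pair $(Ew,f)$, and set $w_{t+1}:=w$, $\omega':=\omega+\alpha Ew$ and $f':=FCw$, leaving $\alpha$ unchanged. On $S_1$ the entries of $2c$ dominate those of $\bar w$ and of $\bar w+w$. Therefore $|\omega'|=|\omega|+\alpha f'$, and (P1) and (P3) follow from the orthogonality conditions.

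Now answer the request with the new $M$. For a product, the new right vector is $b'$, which is orthogonal to $f'$. For a solve, the answer $x$ satisfies $x=b'+2G_aQx$. Here $Qx\in\mathcal E$, the matrix $G_a$ is diagonal, and $\Lambda_a$ was declared no later than the opening of the current pool. So (4.2) gives $f'^Tx=0$, and (P2) holds in both cases.

**Step D. The final gap.** Put $\lambda^*:=|\omega|+\omega$ and $s^*:=|\omega|-\omega$. These vectors are nonnegative and complementary. Since $Q\omega=0$, property (P3) gives

$$
M(\lambda^*-e)=\lambda^*-e-2\omega=s^*-e .
$$

Hence $(\lambda^*,s^*)$ solves the problem. The final $f$ is orthogonal to $e$, to $\omega$ and to the output $\lambda$, so $f^T(\lambda^*-\lambda)=\alpha$. As the method succeeds, (4.3) yields

$$
\varepsilon N\ge\lambda^Ts\ge(\lambda-\lambda^*)^T(s-s^*)\ge\alpha^2 .
$$

The number $\alpha$ changes only at declarations. By (4.4),

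$$
\alpha^2\ge\frac N2\Big(1+\frac{2496\,\tau^2}{n}\Big)^{-K}.
$$

Solving for $\tau$ proves the theorem. $\square$

**Corollary 4.1.** *For each fixed $K$, all sufficiently large $N$ and $0<\varepsilon\le\frac14$, the least worst-case number of requests of a successful $K$-matrix method is*

$$
\Theta\big(\min\{N,\ \sqrt N\,\varepsilon^{-1/(2K)}\}\big).
$$

*Moreover, for $\varepsilon=1/N$, any such method with $\sqrt N(\log N)^{O(1)}$ requests needs $K\ge c\log N/\log\log N$ for some $c>0$, while $K=O(\log N)$ suffices.*

*Proof.* The matrix $M$ is determined by $N$ products. Together with Theorems 3.2(ii) and 4.1, this gives the first claim. For the second we may assume $K\le\log N$. Theorem 4.1 then forces $(N/2)^{1/K}\le(\log N)^{O(1)}$. Sufficiency is Theorem 3.2(i). $\square$

## 5. Conclusion

For monotone linear complementarity problems with a well-centered start, including those arising from (1.1), the $O(\sqrt N\log(1/\varepsilon))$ iteration bound does not require a new coefficient matrix at each iteration. One factorization per halving of the gap bound is enough. For a fixed number of factorizations, we have also determined the optimal order of the number of solves in a deterministic black-box model.

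The hard instances of Section 4 are general monotone complementarity problems. We have not proved the same lower bound for linear programs, for (1.1), or for randomized methods. It is also open whether $\sqrt N$ can be replaced by the square root of the rank, as in [11], with a polylogarithmic number of factorizations. The constants were not optimized, and we have studied neither rounding errors nor numerical performance.
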